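\documentclass[letterpaper,twocolumn,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\LARGE \bf Approximate Product Closure Doubles a Koopman Dictionary,\\
and Totally Ordered Logistic Functions Are Extremal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Differentiating a Koopman dictionary along a vector field produces products of functions, and a finite model has to absorb them. Logistic dictionaries were proposed for this purpose, since a product of two steep logistic functions is often close to one of its factors. We ask how many further functions are needed to remove the remaining error. On a connected state space, we prove that any space which uniformly approximates the products from an $N$-function dictionary needs at least $(2-\gamma)N$ functions, once the error is below a threshold depending only on $\gamma$. This is a dimension-free approximate form of the linear Kneser theorem. Totally ordered conjunctive logistic functions attain the factor $2$ in any number of variables. Without enlargement, the worst error in squaring a function of unit norm is exactly $1/2$, for every nonconstant dictionary. Finally, closing the Koopman generators of all vector fields in the span of a state-inclusive dictionary in $n$ variables has the sharp enlargement factor $1+1/n$.
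\end{abstract}

\section{Introduction}
The Koopman operator describes a nonlinear system through its linear action on functions of the state \cite{budisic}. In computations this action is restricted to the span of a finite dictionary, as in extended dynamic mode decomposition \cite{williams}. Exact closure is often impossible for continuous dictionaries that contain the state \cite{liu}, so one looks for dictionaries that close approximately.

Johnson and Yeung \cite{jy} proposed state-inclusive logistic lifting (SILL) dictionaries for this role. When the vector field is expanded in conjunctive logistic functions, the derivative of a dictionary element involves products of such functions. If their centers are totally ordered, each product can be replaced by one of its factors. The replacement error vanishes almost everywhere as the steepness grows, but it persists near the centers. The authors point to additional dictionary functions as the way to reduce it. Later work treats mixed dictionaries, and again makes the approximation of products the central step \cite{jby}. Multiplicative dynamic mode decomposition \cite{boulle,gray} obtains exact closure under products by using discontinuous indicator functions.

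In this paper we ask how many additional functions are needed, and whether the process of adding them can ever stop. The added functions need not be logistic.

At zero error the question belongs to linear additive combinatorics. Kneser's addition theorem has linear analogues for field extensions \cite{hlx}, for coordinatewise products \cite{mz}, and for a class of algebras that includes Banach algebras \cite{bl}. For continuous functions on a connected space, the last of these shows that the products of two subspaces $V_1,V_2$ containing the constants span at least $\dim V_1+\dim V_2-1$ dimensions. This does not answer our question, because independent products can be very nearly dependent. Indeed, the inequality is false at every positive tolerance (Example~\ref{ex:hat}).

The closest approximate result we know is Kitaev's theorem that a finite-dimensional $\varepsilon$-$C^*$ algebra is $O(\varepsilon)$-isomorphic to a $C^*$ algebra, uniformly in the dimension \cite{kitaev}. It rules out a bilinear product on a nonconstant dictionary that is closer to the pointwise product than some unspecified constant. It concerns a space multiplied into itself, and does not say how large an enlargement must be.

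We first find the exact error of a dictionary in representing its own squares. Our main result is that the Kneser bound survives, up to a factor arbitrarily close to one, at a tolerance that is independent of the dictionaries, their dimensions and the state space. Each round of closing products therefore nearly doubles a dictionary. We deduce a sharp bound for Koopman generators. We also show that the total order assumed in \cite{jy} gives the least possible growth under products.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:self} treats closure of a dictionary in its own span, and Section~\ref{sec:main} proves the doubling theorem. Section~\ref{sec:generator} applies it to Koopman generators. Section~\ref{sec:examples} gives two families of examples which show that the constants are sharp.

\section{The Dictionary Enlargement Problem}\label{sec:problem}

\subsection{Products and the Koopman Generator}
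The Koopman generator of a system $\dot x=f(x)$, $x\in M\subset\R^n$, sends an observable $g$ to $f\cdot\nabla g$. Given a steepness $\alpha>0$ and centers $v_l=(\mu^l_1,\dots,\mu^l_n)$, $1\le l\le N_L$, the conjunctive logistic functions of \cite{jy} are
\[
\Lambda_l(x)=\prod_{k=1}^n\lambda_{\mu^l_k}(x_k),\qquad
\lambda_\mu(s)=\frac1{1+e^{-\alpha(s-\mu)}}.
\]
A SILL dictionary consists of these functions, the constant $1$ and the coordinates. If $f_k=\sum_l w_{kl}\Lambda_l$, then
\[
f\cdot\nabla\Lambda_j=\sum_{k,l}\alpha w_{kl}
\bigl(1-\lambda_{\mu^j_k}(x_k)\bigr)\Lambda_j\Lambda_l .
\]
For centers that increase in every coordinate, the approximation used in \cite{jy} is
\begin{equation}\label{eq:rule}
\Lambda_j\Lambda_l\approx\Lambda_l,\qquad j\le l.
\end{equation}
This rule does not involve the weights $w_{kl}$, so one dictionary is meant to serve every vector field in its span. For $j=l$, its error is $1/4$ wherever $\Lambda_l=1/2$, whatever the steepness.

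\subsection{Problem Statement}
\begin{assumption}
The state space $M$ is a nonempty, compact, connected metric space.
\end{assumption}

We give the real space $C(M)$ the uniform norm and write $U$ for its closed unit ball. A {\it dictionary} is a finite-dimensional subspace $V\subset C(M)$ containing the constants. Its {\it size} is $|V|=\dim V-1$.

\begin{definition}
The {\it product closure error} of dictionaries $V_1,V_2$ in a dictionary $W$ is
\[
\epsilon(V_1,V_2;W)=\sup_{g\in V_1\cap U,\ h\in V_2\cap U}\dist(gh,W).
\]
\end{definition}

Like the invariance measures of \cite{haseli}, this quantity depends only on the spans, so rescaling basis functions cannot reduce it. We do not require the approximation of $gh$ to depend linearly on $g$ or $h$. The problem is to find the least size of $W$ that is compatible with a small error.

\begin{example}\label{ex:hat}
On $M=[0,1]$, let $V_1=W$ consist of the continuous functions that are affine on each of $m$ equal intervals, and let $V_2=\spn\{1,x\}$. Interpolating $gh$ at the nodes gives $\epsilon(V_1,V_2;W)\le 1/m$. Yet $|W|=m<|V_1|+|V_2|$. Thus no positive tolerance preserves the exact bound $|W|\ge|V_1|+|V_2|$.
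\end{example}

\section{Closure of a Dictionary in Its Own Span}\label{sec:self}
If $\|g\|\le1$, the constant $1/2$ approximates $g^2$ with error at most $1/2$. In the worst case, no dictionary improves on this.

\begin{theorem}\label{thm:self}
Every dictionary $V$ with $|V|\ge1$ contains a function $g$ with range $[-1,1]$ such that $\dist(g^2,V)=1/2$.
\end{theorem}
\begin{proof}
Write $V=\R1\oplus V_0$, and let $S$ be the unit sphere of a Euclidean norm on $V_0$. For $g\in S$ put
\[
\hat g=\frac{2g-\max g-\min g}{\max g-\min g}\in V.
\]
The map $g\mapsto\hat g$ is continuous and odd. Each $\hat g$ has range $[-1,1]$, because $M$ is connected.

Fix $\eta>0$ and cover the compact set $Y=\{\hat g^2:g\in S\}$ by finitely many open balls of radius $\eta$. Choose a best approximation in $V$ to each center, and combine these with a subordinate partition of unity. This gives a continuous $P:Y\to V$ with
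\[
\|y-P(y)\|\le\dist(y,V)+2\eta .
\]
Let $Q(g)$ be the $V_0$ component of $P(\hat g^2)$. Then $Q$ is continuous and $Q(-g)=Q(g)$.

We claim that $Q(g)\in\R g$ for some $g\in S$. This is clear if $\dim V_0=1$. If $\dim V_0\ge2$ and the claim fails, then $(1-s)g+sQ(g)\neq0$ for all $s\in[0,1]$. The normalization of $Q$ is then a self-map of $S$ homotopic to the identity, so it has degree one. But an even self-map of a sphere factors through the double cover of projective space, and so has even degree \cite[Sec.~2.2]{hatcher}. This proves the claim.

For such a $g$ we have $P(\hat g^2)=a+b\hat g$ with $a,b\in\R$. The polynomial $r(s)=s^2-a-bs$ satisfies $r(1)+r(-1)-2r(0)=2$, so $\|r(\hat g)\|\ge1/2$. Hence $\dist(\hat g^2,V)\ge 1/2-2\eta$. Let $\eta\to0$ and use the compactness of $S$.
\end{proof}

In the normalization of logistic functions, $\sigma=(1+g)/2$ has range $[0,1]$, and no element of $V$ approximates $\sigma^2$ better than $\sigma-1/8$ does. So the process of adding functions never stops: the enlarged dictionary always has the same worst-case squaring error as the original one.

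\section{Size Bounds for Approximate Product Closure}\label{sec:main}
We now determine the cost of a single enlargement.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is a $\delta>0$ such that, for every $M$ and all dictionaries $V_1,V_2,W\subset C(M)$ with $\epsilon(V_1,V_2;W)\le\delta$,
\[
|W|\ge(1-\gamma)\bigl(|V_1|+|V_2|\bigr).
\]
\end{theorem}

We prove a version for convex sets, which is also needed in Section~\ref{sec:generator}. Let $\cN(S,\eta)$ be the least number of sets of diameter at most $\eta$ that cover $S$. A set is {\it $\eta$-separated} if its distinct points are more than $\eta$ apart. Such a subset of $S$ has at most $\cN(S,\eta)$ points, and a maximal one has at least $\cN(S,2\eta)$.

We use two standard volume estimates in a normed space of dimension $k$. The unit ball satisfies $\cN(\cdot,\rho)\ge\rho^{-k}$. Also, an $\eta$-separated subset of a ball of radius $r$ has at most $(1+2r/\eta)^k$ points, so that many balls of radius $\eta$ cover the ball.

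\begin{theorem}\label{thm:convex}
For every $\gamma\in(0,1)$ there is a $\delta>0$ with the following property, for every $M$. Let $A,B\subset U$ be symmetric convex sets containing $1$. Suppose that $a,b\ge0$, that $a+b\ge1/\delta$, and that
\[
\cN(A,\rho)\ge\rho^{-a},\quad \cN(B,\rho)\ge\rho^{-b}\quad(0<\rho<1).
\]
If a dictionary $W$ satisfies $\dist(gh,W)\le\delta$ for all $g\in A$ and $h\in B$, then $|W|\ge(1-\gamma)(a+b)$.
\end{theorem}

The proof has two parts. In the first we replace linear dimension by a dimension defined through covering numbers, in the spirit of metric mean dimension \cite{lw}. We then apply the transforms of Dyson and Kemperman, whose linear forms underlie the exact theory \cite{hlx,mz,el}. A counterexample leads to a set of positive dimension that does not grow under multiplication by any one of its elements. In the exact theory such an object is a subalgebra, and the proof ends. Here each multiplier may have its own exceptional directions, and the second part of the proof deals with them.

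\subsection{A Dimension for Sequences of Convex Sets}
Fix state spaces $M_i$, dictionaries $W_i\subset C(M_i)$, and real numbers $N_i\to\infty$ with $\dim W_i\le N_i$. Fix also a nonprincipal ultrafilter on the indices $i$. All limits in $i$ are taken along it, and {\it for most $i$} means on a set belonging to it. Put
\[
c=\lim_i\,(\dim W_i)/N_i .
\]
We will use the following {\it diagonal principle}. If each of the statements $P_1,P_2,\dots$ holds for most $i$, then there are $k_i\to\infty$ such that $P_{k_i}$ holds at $i$ for most $i$. Indeed, take the largest $k\le i$ for which $P_k$ holds at $i$, or $1$ if there is none.

From now on a {\it set} $S$ is a sequence of nonempty sets $S_i\subset C(M_i)$, bounded uniformly in $i$. It is a {\it body} if each $S_i$ is symmetric and convex. Operations are termwise, $AB=\{gh:g\in A,\,h\in B\}$, and we often omit the index. We write $S\subset W+o(1)$ if $\sup_{g\in S_i}\dist(g,W_i)\to0$. Define
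\[
H(S,\eta)=\lim_i\frac{\log\cN(S_i,\eta)}{N_i},\quad
d(S)=\liminf_{\eta\to0}\frac{H(S,\eta)}{\log(1/\eta)} .
\]
Since $H$ is monotone in $\eta$, for any $C>0$ and $\rho\in(0,1)$ we have
\begin{equation}\label{eq:geom}
\liminf_{m\to\infty}H(S,C\rho^m)/m=d(S)\log(1/\rho).
\end{equation}
The quantity $d$ is monotone under inclusion. It is unchanged by multiplication by a nonzero constant, by multiplication by functions $w_i$ with $1\le w_i\le3$, and by perturbations that tend to zero in Hausdorff distance. The second volume estimate gives
\begin{equation}\label{eq:dc}
S\subset W+o(1)\quad\Longrightarrow\quad d(S)\le c .
\end{equation}

The next lemma replaces the formula for the dimension of an intersection of subspaces.

\begin{lemma}\label{lem:int}
Let $K,L$ be bodies with $d(K+L)<\infty$, and let $t=(t_i)$ be positive numbers tending to infinity. Put $D=d(K)+d(L)-d(K+L)$ and
\[
J^\eta=U\cap tK\cap(tL+\eta U).
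\]
Then $H(J^\eta,\rho)\ge D\log(1/\rho)$ for all $\eta,\rho\in(0,1)$. Moreover, there are $\eta_i\to0$ such that the body $J=(J_i^{\eta_i})$ has $d(J)\ge D$.
\end{lemma}
\begin{proof}
Dividing $K,L$ by a constant and multiplying $t$ by it, we may assume $K,L\subset U$. Fix $\eta,\rho$ and an integer $m\geq1$. For most $i$ we have $t_i\ge\rho^{-m}$, and the covering numbers of $K$, $L$ and $K+L$ used below are finite.

Let $X\subset K$ and $Y\subset L$ be maximal $2\rho^m$-separated sets. Cover $K+L$ by $q=\cN(K+L,\eta\rho^m)$ sets of diameter at most $\eta\rho^m$. One of them contains $x+y$ for at least $|X||Y|/q$ pairs $(x,y)\in X\times Y$. These pairs have distinct first entries, because $Y$ is separated. Their first entries form a set $Z\subset X$ with
\[
|Z|\ge|X||Y|/q,\qquad Z-Z\subset2K\cap(2L+\eta\rho^mU).
\]

Suppose $Z'\subset Z$ has diameter at most $2\rho^j$, where $0\le j<m$. For $z\in Z'$ we have $(Z'-z)/(2\rho^j)\subset J^\eta$. Hence $Z'$ splits into at most $\cN(J^\eta,\rho)$ sets of diameter at most $2\rho^{j+1}$. Starting from $Z$ and splitting $m$ times leaves single points. Thus $|Z|\le\cN(J^\eta,\rho)^m$, and
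\begin{multline*}
mH(J^\eta,\rho)\ge H(K,4\rho^m)+H(L,4\rho^m)\\
-H(K+L,\eta\rho^m).
\end{multline*}
Divide by $m$, and let $m\to\infty$ along a subsequence that realizes \eqref{eq:geom} for the last term. This proves the first assertion.

For the second, let $P_k$ say that
\[
N_i^{-1}\log\cN(J_i^{1/k},1/j)\ge D\log j-1/k\quad(2\le j\le k).
\]
Apply the diagonal principle and put $\eta_i=1/k_i$. Then $H(J,1/j)\ge D\log j$ for all $j\ge2$.
\end{proof}

\subsection{An Extremal Pair}
Call a pair of bodies $(A,B)$ {\it admissible} if both contain $1$ and $AB\subset W+o(1)$. Then $A+B\subset W+o(1)$, so $d(A)$, $d(B)$ and $d(A+B)$ are at most $c$.

\begin{lemma}\label{lem:ext}
Suppose some admissible pair has $d(A)+d(B)>c$. Then there is a body $B\subset U\cap W$, with each $B_i$ compact and containing $1$, such that
\begin{equation}\label{eq:stable}
d(B+uB)=d(B)>0
\end{equation}
for every sequence $u=(u_i)$ with $u_i\in B_i$.
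\end{lemma}
\begin{proof}
For an admissible pair let $\sigma_i=\sup_{p\in A_iB_i}\dist(p,W_i)$. Whenever we use Lemma~\ref{lem:int} with this pair, we choose $t_i\ge3$ with $t_i\to\infty$ and $t_i^2\sigma_i\to0$.

\textbf{Step 1: an extremal pair exists.} Let $\Omega$ consist of the points $(a,b)\in[0,c]^2$ for which some admissible pair has $d(A)\ge a$ and $d(B)\ge b$. If $(A,B)$ is admissible, so is $(U\cap tA,U\cap tB)$. By Lemma~\ref{lem:int} with $K=L$, each $(a,b)\in\Omega$ therefore has an admissible pair inside $U$ with
\[
H(A,\rho)\ge a\log(1/\rho),\qquad H(B,\rho)\ge b\log(1/\rho)
\]
for all $\rho\in(0,1)$.

Let points $(a_k,b_k)\in\Omega$ converge to $(a,b)$, and take such pairs $(A^k,B^k)$. Let $P_k$ say that the $k$th pair has $\sigma_i\le1/k$, and that for $2\le j\le k$,
\begin{align*}
N_i^{-1}\log\cN(A^k_i,1/j)&\ge a_k\log j-1/k,\\
N_i^{-1}\log\cN(B^k_i,1/j)&\ge b_k\log j-1/k .
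\end{align*}
The diagonal pair $(A_i^{k_i},B_i^{k_i})$ is admissible and shows that $(a,b)\in\Omega$. So $\Omega$ is compact.

Choose $(a,b)\in\Omega$ to maximize $a+b$ and, subject to this, to maximize $a$. Since $a+b>c\ge a$, we have $b>0$. Call an admissible pair {\it extremal} if its dimensions are $(a,b)$. Any admissible pair with $d(A)+d(B)\ge a+b$ and $d(A)\ge a$ is extremal.

\textbf{Step 2: the pair can be nested.} Take an extremal pair $(A,B)$, and let $J$ be given by Lemma~\ref{lem:int} for $K=A$, $L=B$. Then $1\in J$. Each element of $J$ lies in $U\cap tA$ and within $\eta_i$ of $tB$. Hence $AJ$, $BJ$ and $JJ$ all lie in $W+o(1)$, and so does $J$.

Put $\tau_i=2\sup_{g\in J_i}\dist(g,W_i)$, and let $B'$ be the closure of $U\cap W\cap(J+\tau U)$. If $g\in J_i$ and $g'\in W_i$ is nearest to $g$, then $g'/(1+\tau_i/2)$ lies in $U$ and within $\tau_i$ of $g$. So $B'_i$ is within Hausdorff distance $\tau_i\to0$ of $J_i$.

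With $A'=A+B+B'$, the pair $(A',B')$ is therefore admissible. It satisfies $d(A')\ge d(A+B)\ge a$ and $d(B')\ge a+b-d(A+B)$, so it is extremal. Renaming it, we may assume that $B\subset A\cap U\cap W$, with each $B_i$ compact.

\textbf{Step 3: multiplication does not enlarge $B$.} Let $u_i\in B_i$ and $w=u+2$. Then $1\le w\le3$ and $w\in3B\subset3A$. Both $wA$ and $wB$ lie in $3AB$. By \eqref{eq:dc}, the nonnegative numbers
\[
p=d(A+wA)-a,\qquad q=d(B+wB)-b
\]
are finite. Apply Lemma~\ref{lem:int} to $A,w^{-1}A$ and to $B,w^{-1}B$. We obtain bodies $J_A,J_B$ with
\[
d(J_A)\ge a-p,\qquad d(J_B)\ge b-q .
\]
Both contain $1=w^{-1}w$, because $t_i\ge3$. We have $J_B\subset tB$ and $wJ_B\subset tB+3\eta_iU$, and likewise for $J_A$. Hence the pairs
\[
(A+wA,\,J_B),\qquad (J_A,\,B+wB)
\]
are admissible. Maximality of $a+b$ gives $p\le q$ from the first and $q\le p$ from the second. The first pair is then extremal, so $p=0$, and thus $q=0$. Finally, $B\subset B+uB\subset3(B+wB)$, which gives \eqref{eq:stable}.
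\end{proof}

\subsection{From Single Multipliers to All Products}
In this subsection $B$ is a body as in the conclusion of Lemma~\ref{lem:ext}. A subset of $C(M_i)$ is {\it $(\beta,t,\eta)$-covered} if it lies in a union of at most $e^{\beta N_i}$ translates of $tB_i+\eta U$. A set $S$ is {\it tame} if, for all $\beta,\eta>0$, there is a constant $t>0$ such that $S_i$ is $(\beta,t,\eta)$-covered for most $i$. Here $t$ does not depend on $i$. Subsets, sums and constant multiples of tame sets are tame.

\begin{lemma}\label{lem:one}
For all $\beta,\eta>0$ there is a $t$ such that, for most $i$, the set $uB_i$ is $(\beta,t,\eta)$-covered for every $u\in B_i$.
\end{lemma}
\begin{proof}
Suppose this fails for some $\beta>0$ and $\eta\in(0,1)$. The diagonal principle gives $k_i\to\infty$ and $u_i\in B_i$ such that, for most $i$, the set $u_iB_i$ is not $(\beta,k_i,\eta)$-covered. Choosing points one at a time, we find $X\subset uB$ with $|X|>e^{\beta N}$, such that no difference of two distinct points of $X$ lies in $k_iB+\eta U$.

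Put $\rho=\eta/8$, fix $m$, and consider $i$ with $k_i\ge2\rho^{-m}$. Let $Y\subset B$ be a maximal $\rho^m$-separated set. The functions
\[
y+\sum_{j=0}^{m-1}\rho^jx_j,\qquad y\in Y,\quad x_j\in X,
\]
lie in $2(B+uB)$. We claim that distinct choices give functions more than $\rho^m$ apart. This is clear if only $y$ differs. Otherwise let $j$ be the first index with $x_j\ne x_j'$. Since $\rho^{-j}(y-y')\in k_iB$, we have
\[
\|\rho^j(x_j-x_j')+y-y'\|>\rho^j\eta=8\rho^{j+1}.
\]
The later terms contribute at most $4\rho^{j+1}$, which proves the claim. Therefore
\[
H(2(B+uB),\rho^m)\ge m\beta+H(B,2\rho^m).
\]
By \eqref{eq:geom}, $d(B+uB)\ge d(B)+\beta/\log(1/\rho)$. This contradicts \eqref{eq:stable}.
\end{proof}

The translates in Lemma~\ref{lem:one} depend on $u$, and there are too many multipliers $u$ for a union bound. We get around this with a random covering in the manner of Rogers \cite{rogers}, applied to pairs of factors.

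\begin{lemma}\label{lem:two}
The set $BB$ is tame.
\end{lemma}
\begin{proof}
Fix $\beta,\eta\in(0,1)$, and choose $T\ge2$ with $(1+1/T)^2\le e^\beta$. Apply Lemma~\ref{lem:one} with accuracy $\eta/T^2$ and rescale. We obtain a constant $t$ such that, for most $i$ and every $u\in TB$, the set $u(TB)$ is covered by at most $e^{\beta N}$ translates of the closed symmetric convex set $E=tB+\eta U$.

Let $\vol$ be Lebesgue measure on $\spn B_i$, whose dimension is at most $N$. For each $u\in TB$, one of the compact convex sets $S=\{v\in TB:uv\in z+E\}$ has volume at least $e^{-\beta N}\vol(TB)$. The set $(S-S)/2$ lies in $\{v\in TB:uv\in E\}$, and its volume is at least $\vol S$ by the Brunn--Minkowski inequality. By Fubini's theorem, the compact set
\[
G=\{(u,v)\in TB\times TB:uv\in E\}
\]
has volume at least
\[
e^{-\beta N}\vol(TB)^2\ge e^{-2\beta N}\vol((T+1)B)^2 .
\]

Choose $m=\lfloor e^{3\beta N}\rfloor$ pairs $(u_j,v_j)$ independently and uniformly in $(T+1)B\times(T+1)B$. For $g,h\in B$, the set $(g,h)-G$ lies in this product. So each pair falls in $(g,h)-G$ with probability at least $e^{-2\beta N}$. Let $Y\subset B$ be an $\eta$-net with $|Y|\le(3/\eta)^N$. For large $N$,
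\[
(3/\eta)^{2N}\exp(-me^{-2\beta N})<1 .
\]
We can therefore fix the pairs so that every $(g,h)\in Y\times Y$ has an index $j$ with $(g-u_j)(h-v_j)\in E$. Expanding,
\[
gh\in E+u_jB+v_jB-u_jv_j .
\]
Since $u_j/T\in TB$, the set $u_jB=(u_j/T)(TB)$ is covered by at most $e^{\beta N}$ translates of $E$. The same holds for $v_jB$. Passing from $Y\times Y$ to $B\times B$ adds an error of at most $2\eta$. Hence $BB$ is $(5\beta,3t,5\eta)$-covered for most $i$.
\end{proof}

The next step adapts the usual induction for approximate subrings; compare \cite{tao}.

\begin{lemma}\label{lem:phi}
For every continuous $\phi:[-1,1]\to\R$, the set $\{\phi\circ g:g\in B\}$ is tame.
\end{lemma}
\begin{proof}
Let $B^{(k)}\subset U$ be the set of products of $k$ elements of $B$. First, Lemma~\ref{lem:one} remains true for multipliers in $B^{(k)}$, with $t$ depending also on $k$. Indeed, if $pB\subset X+tB+\eta U$ and $u\in B$, then
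\[
upB\subset uX+t\,uB+\eta U,
\]
and we cover $uB$ by Lemma~\ref{lem:one} with accuracy $\eta/t$. The claim follows by induction on $k$.

Next, each $B^{(k)}$ is tame. This is trivial for $k=1$. Suppose $B^{(k)}$ is $(\beta,t,\eta)$-covered. Recentering the translates gives $X\subset B^{(k)}$ with $|X|\le e^{\beta N}$ and $B^{(k)}\subset X+2tB+2\eta U$. Then
\[
B^{(k+1)}\subset\Bigl(\bigcup_{p\in X}pB\Bigr)+2t\,BB+2\eta U .
\]
By the first paragraph and Lemma~\ref{lem:two}, there is a constant $t'$ such that the right side is $(3\beta,t',4\eta)$-covered for most $i$. This completes the induction.

The lemma now holds for polynomials $\phi$, and the general case follows from the Weierstrass theorem.
\end{proof}

\subsection{Connectedness and the Size Bound}

\noindent{\it Proof of Theorem~\ref{thm:convex}.}
Suppose the theorem fails for some $\gamma$. Take a counterexample for each $\delta=1/i$, and put $N_i=a_i+b_i\ge i$. After discarding finitely many indices, $\dim W_i\le N_i$, and $c\le1-\gamma$. The pair $(A,B)$ is admissible and $d(A)+d(B)\ge1>c$. Let $B$ now denote the body supplied by Lemma~\ref{lem:ext}.

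Every tame set $S\subset U$ satisfies $H(S,1)\le\log13$. To see this, recall that $B\subset W$. So for any $\beta>0$ and most $i$, the set $S$ is covered by $e^{\beta N}$ sets $z+W+\frac18U$. The part of $S$ in one of them is within $1/8$ of $(z+W)\cap\frac98U$. That set has diameter at most $9/4$ and lies in an affine space of dimension at most $N$. It is therefore covered by $13^N$ balls of radius $3/8$. This gives $H(S,1)\le\beta+\log13$ for every $\beta>0$.

Fix $R\ge1$ and apply Lemma~\ref{lem:phi} to $\cos Rs$ and $\sin Rs$. It follows that $B_i$ splits into at most $13^{(2+o(1))N_i}$ classes such that, for $g,h$ in the same class,
\[
\|\cos Rg-\cos Rh\|\le1,\qquad\|\sin Rg-\sin Rh\|\le1 .
\]
The points of the unit circle with angles $Rg(x)$ and $Rh(x)$ are then never antipodal. So $R(g-h)$ omits all odd multiples of $\pi$. Since $M_i$ is connected, the range of $g-h$ lies in an interval of length $2\pi/R$.

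Split each class into at most $\lceil2R\rceil$ parts, so that within each part the values at a fixed point of $M_i$ differ by at most $1/R$. These parts have diameter at most $8/R$. As $N_i\to\infty$, we obtain
\[
H(B,8/R)\le2\log13\qquad\text{for every }R\ge1 .
\]
Hence $d(B)=0$, which contradicts \eqref{eq:stable}. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}.}
Take half of the tolerance in Theorem~\ref{thm:convex}, and assume $|V_1|+|V_2|>0$. Glue $m$ copies of $M$ at one common point. For a dictionary $V$, let $V'$ consist of the continuous functions on the glued space whose restriction to each copy lies in $V$. Then $|V'|=m|V|$.

We can approximate a product on each copy separately, and then add constants to make the approximations exact at the common point. Hence $\epsilon(V_1',V_2';W')\le2\epsilon(V_1,V_2;W)$. For large $m$, Theorem~\ref{thm:convex} applies to the unit balls of $V_1'$ and $V_2'$, with $a=m|V_1|$ and $b=m|V_2|$. Divide its conclusion by $m$. \hfill$\blacksquare$

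\medskip
In particular, suppose each dictionary in a sequence $V_0,V_1,\dots$ absorbs the products of its predecessor with error at most $\delta$. Then $|V_k|\ge(2-2\gamma)^k|V_0|$.

\section{Size Bounds for Koopman Generators}\label{sec:generator}
Let $M=[0,1]^n$. A dictionary $V\subset C^1(M)$ is {\it state-inclusive} if it contains $x_1,\dots,x_n$. For vector-valued functions we write $\|f\|=\max_k\|f_k\|$.

\begin{definition}
Let $V$ be state-inclusive, and let $F,W$ be dictionaries. The {\it generator closure error} $\epsilon_G(F,V;W)$ is the supremum of $\dist(f\cdot\nabla g,W)$ over all $f\in F^n$ and $g\in V$ with $\|f\|\le1$ and $\|\nabla g\|\le1$.
\end{definition}

Thus $W$ must represent the time derivatives of the observables in $V$, for every system whose vector field is expanded in $F$.

\begin{theorem}\label{thm:gen}
Let $\gamma,\delta$ be as in Theorem~\ref{thm:convex}. If $\epsilon_G(F,V;W)\le\delta$ and $|F|+|V|/n\ge1/\delta$, then
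\[
|W|\ge(1-\gamma)\bigl(|F|+|V|/n\bigr).
\]
In particular, $|W|\ge(1-\gamma)(1+1/n)|V|$ when $F=V$.
\end{theorem}
\begin{proof}
Let $A=F\cap U$. Let $B\subset U$ be the convex hull of the functions $\partial_kg$ with $1\le k\le n$, $g\in V$ and $\|\nabla g\|\le1$. Since $V$ is state-inclusive, $1\in B$. For $\phi\in A$ we have $\phi\,\partial_kg=(\phi e_k)\cdot\nabla g$, where $e_k$ is the $k$th coordinate vector. By convexity, every element of $AB$ is within $\delta$ of $W$.

The gradients of functions in $V$ form a space of dimension $|V|$, whose unit ball lies in the Cartesian product of $n$ copies of $B$. Hence $\cN(B,\rho)^n\ge\rho^{-|V|}$. Apply Theorem~\ref{thm:convex} with $a=|F|$ and $b=|V|/n$.
\end{proof}

\begin{corollary}
There is a $\delta_n>0$ such that $\epsilon_G(V,V;V)\ge\delta_n$ for every state-inclusive dictionary $V$ other than the space of affine functions.
\end{corollary}
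\begin{proof}
Choose $\gamma$ with $(1-\gamma)(1+1/n)>1$, and take $\delta$ from Theorem~\ref{thm:gen}. If $|V|\ge1/\delta$, that theorem gives $\epsilon_G(V,V;V)>\delta$.

Suppose $|V|<1/\delta$, and take a non-affine $g\in V$. Subtracting a linear function and rescaling, we may assume $\nabla g(0)=0$ and $\|\nabla g\|=\|\partial_kg\|=1$ for some $k$. Put $V_2=\spn\{1,\partial_kg\}$, so that $|V_2|=1$. If $\|a+b\,\partial_kg\|\le1$, then $|a|\le1$ and $|b|\le2$. Hence $\|\nabla(ax_k+bg)\|\le3$, and so
\[
\epsilon(V,V_2;V)\le3\,\epsilon_G(V,V;V).
\]
For $\gamma'=\delta/(1+\delta)$ we have $|V|<(1-\gamma')(|V|+1)$. So the left side exceeds the tolerance that Theorem~\ref{thm:main} assigns to $\gamma'$, which depends only on $n$.
\end{proof}

For SILL dictionaries, no choice of steepness, centers or mesh resolution brings this error below $\delta_n$. This is consistent with the pointwise convergence in \cite{jy} and the averaged estimates in \cite{jby}, since our error is uniform over both the state space and the span.

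\section{Extremal Examples}\label{sec:examples}

\subsection{Totally Ordered Logistic Functions}
Suppose the centers satisfy $\mu^{l+1}_k-\mu^l_k\ge\Delta>0$ for all $k$ and $l$. Write $\mathbf 1=(1,\dots,1)$, and let $M\subset\R^n$ contain the points
\[
p_0=v_1-\tfrac\Delta2\mathbf 1,\qquad
p_l=v_l+\tfrac\Delta2\mathbf 1\quad(1\le l\le N_L).
\]
Put
\begin{align*}
V&=\spn\{1,\Lambda_1,\dots,\Lambda_{N_L}\},\\
W&=V+\spn\{\Lambda_1^2,\dots,\Lambda_{N_L}^2\}.
\end{align*}

\begin{theorem}\label{thm:sill}
If $\alpha\Delta\ge2\log(9n)$, then $|V|=N_L$, $|W|\le2N_L$, and
\[
\epsilon(V,V;W)\le34\,n\,e^{-\alpha\Delta}.
\]
\end{theorem}
\begin{proof}
Put $q=e^{-\alpha\Delta}\le(9n)^{-2}$. For $j\le l$ we have $1-\Lambda_j(p_l)\le nq^{l-j+1/2}$, and for $j>l$ we have $\Lambda_j(p_l)\le q^{j-l-1/2}$. For fixed $l$, these bounds sum to at most $2n\sqrt q/(1-q)\le1/4$.

Let $g=c_0+\sum_{j\ge1} c_j\Lambda_j$ and $c_*=\max_{j\ge1}|c_j|$. Then $g(p_l)$ is within $c_*/4$ of $c_0+\dots+c_l$. Comparing consecutive values gives $c_*\le2\|g\|+c_*/2$, so $c_*\le4\|g\|$. In particular $|V|=N_L$.

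Given $g,h\in V\cap U$, expand $gh$ and apply \eqref{eq:rule} only to the terms with distinct indices. The result lies in $W$, and its pointwise error is at most
\[
32\sum_{j<l}\Lambda_l(1-\Lambda_j)
\le32\sum_{k=1}^n\sum_{j<l}\lambda_{\mu^l_k}\bigl(1-\lambda_{\mu^j_k}\bigr),
\]
where the $k$th group of terms is evaluated at $x_k$. For $\mu<\nu$, direct calculation gives
\[
\lambda_\nu(1-\lambda_\mu)=\frac{\lambda_\mu-\lambda_\nu}{e^{\alpha(\nu-\mu)}-1}.
\]
Fix $k$ and $s=l-j$. The numerators are nonnegative, and their sum over $j$ telescopes to at most $s$. The denominators are at least $q^{-s}(1-q)$. Summing over $s$ and $k$ bounds the error by $32nq/(1-q)^3\le34nq$.
\end{proof}

The error bound does not depend on $N_L$. So the rule \eqref{eq:rule} is repaired by one extra function per center, in any number of variables. By Theorem~\ref{thm:main}, no other choice of extra functions, and no other starting dictionary, saves a fixed fraction of this cost as the error tends to zero.

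\subsection{Localized Linear Functions}
The factor $1+1/n$ in Theorem~\ref{thm:gen} is also sharp. The construction uses groups of $n$ observables whose partial derivatives are all close to multiples of one function.

\begin{theorem}
For every $m\ge1$ and $\varepsilon>0$ there are smooth state-inclusive dictionaries $V\subset W$ on $[0,1]^n$ with
\[
|V|=n(m+1),\quad |W|\le|V|+m,\quad \epsilon_G(V,V;W)\le\varepsilon .
\]
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$. Let $\theta:\R\to[0,1]$ be smooth and nondecreasing, zero exactly on $(-\infty,0]$, and one on $[1,\infty)$. Choose $\tau>0$ with $\theta(2\tau)\le\eta$. Then choose $T$ so large that $\|\theta'\|/T\le\eta$ and $e^{-\tau T}\le\eta\,\theta(\tau)$. Define
\[
\chi(s)=\theta\bigl(T^{-1}\log(1/s)\bigr),\qquad\chi(0)=1,
\]
and let $\kappa=\max_{s\ge0}s\chi(s)\ge e^{-\tau T}\theta(\tau)$. Then
\begin{equation}\label{eq:cut}
|s\chi'(s)|\le\eta,\qquad s\chi(s)^2\le\eta\kappa .
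\end{equation}
For the second inequality, note that $\chi(s)\le\eta$ if $s\ge e^{-2\tau T}$, and $s\le\eta\kappa$ otherwise.

Take $m$ disjoint closed Euclidean balls in the interior of the cube, with centers $p_j$ and a common radius $r\le\eta$. Put $\chi_j(x)=\chi(|x-p_j|/r)$. Let $V$ consist of the functions
\[
g=g_0+\sum_{j=1}^m\chi_j(x)\,a_j\cdot(x-p_j),
\]
with $g_0$ affine and $a_j\in\R^n$. Let $W=V+\spn\{\chi_1,\dots,\chi_m\}$. The sizes are as stated. Below, implied constants depend only on $n$.

Suppose $\|\nabla g\|\le1$. Evaluating $\nabla g$ at $0$ and at $p_j$ shows that $\nabla g_0$ and all $a_j$ are $O(1)$. By \eqref{eq:cut},
\[
\partial_kg=\partial_kg_0+\sum_ja_{jk}\chi_j+O(\eta),
\]
where $\partial_kg_0$ is a constant.

Now let $\phi=\phi_0+\sum_j\chi_j\,b_j\cdot(x-p_j)$ lie in $V\cap U$. Its affine part $\phi_0$ agrees with it at the vertices of the cube. So $\|\phi_0\|\le1$, $\nabla\phi_0=O(1)$ and $|b_j|r\kappa\le2$. By \eqref{eq:cut} again,
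\[
\phi\chi_j=\phi_0(p_j)\chi_j+O(\eta),
\]
with the error supported in the $j$th ball. The balls are disjoint, so $\dist(\phi\,\partial_kg,W)=O(\eta)$. Sum over $k$ and take $\eta$ small.
\end{proof}

\section{Conclusions}
We asked what it costs to remove the error in the logistic product rule of \cite{jy}. No nonconstant continuous dictionary on a connected state space represents its own squares better than a constant does, in the worst case. Absorbing its products to small uniform error multiplies its size by nearly two, and totally ordered logistic functions achieve this factor. For the Koopman generators of all vector fields in the span, the optimal factor is $1+1/n$.

These bounds apply to an enlargement that is chosen before the vector field. They do not exclude accurate closure by a dictionary designed for one particular system.

The tolerance $\delta$ comes from a compactness argument, and we have no explicit value for it. Its dependence on $\gamma$ remains open, as does the structure of the dictionaries whose growth factor is close to two.

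\begin{thebibliography}{99}
\bibitem{budisic} M. Budi\v si\'c, R. Mohr and I. Mezi\'c. Applied Koopmanism. {\it Chaos}, 22:047510, 2012.
\bibitem{williams} M. O. Williams, I. G. Kevrekidis and C. W. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. {\it J. Nonlinear Sci.}, 25:1307--1346, 2015.
\bibitem{liu} Z. Liu, N. Ozay and E. D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. arXiv:2312.17045.
\bibitem{jy} C. A. Johnson and E. Yeung. A class of logistic functions for approximating state-inclusive Koopman operators. arXiv:1712.03132.
\bibitem{jby} C. A. Johnson, S. Balakrishnan and E. Yeung. Heterogeneous mixtures of dictionary functions to approximate subspace invariance in Koopman operators. arXiv:2206.13585.
\bibitem{boulle} N. Boull\'e and M. J. Colbrook. Multiplicative dynamic mode decomposition. arXiv preprint, 2024.
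\bibitem{gray} K. Gray, F. Brown, N. Boull\'e and M. J. Colbrook. Deep embedded multiplicative DMD for algebra-preserving Koopman learning. arXiv:2606.05131.
\bibitem{hlx} X.-D. Hou, K. H. Leung and Q. Xiang. A generalization of an addition theorem of Kneser. {\it J. Number Theory}, 97:1--9, 2002.
\bibitem{mz} D. Mirandola and G. Z\'emor. Critical pairs for the product Singleton bound. arXiv:1501.06419.
\bibitem{bl} V. Beck and C. Lecouvey. Additive combinatorics methods in associative algebras. arXiv:1504.02287.
\bibitem{kitaev} A. Kitaev. Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434.
\bibitem{haseli} M. Haseli and J. Cort\'es. Generalizing dynamic mode decomposition: balancing accuracy and expressiveness in Koopman approximations. arXiv:2108.03712.
\bibitem{hatcher} A. Hatcher. {\it Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{lw} E. Lindenstrauss and B. Weiss. Mean topological dimension. {\it Israel J. Math.}, 115:1--24, 2000.
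\bibitem{el} S. Eliahou and C. Lecouvey. On linear versions of some addition theorems. arXiv:0802.3523.
\bibitem{rogers} C. A. Rogers. A note on coverings. {\it Mathematika}, 4:1--6, 1957.
\bibitem{tao} T. Tao. The sum-product phenomenon in arbitrary rings. {\it Contrib. Discrete Math.}, 4(2):59--82, 2009.
\end{thebibliography}

\end{document}
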